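\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Exactly Explainable MDPs with Rewards and Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact rule for deciding which reward sources an optimal agent collects, which it collects forever, and where it ends up. The rule replaces the dominance theorem of Bertram and Wei, which we show can fail in a corridor of seven states. Our starting point is a corrected height that never decreases along an optimal route, although the value function may. When every move can be undone, the rule allows rewards of either sign, symmetric movement costs and moves that fail at random. It solves and explains such a Markov Decision Process (MDP) with $n$ states and $m$ edges in $O(m+n\log n)$ time, against $O(mn)$ for the best general deterministic solver. For a planar grid world of any size with $k$ rewards and penalties, the time is $O(k\log^2 k)$, and any state is then explained in $O(\log^2 k)$ time. The earlier peak method takes $O(k^3)$ time and excludes penalties. We also treat grids of every dimension and a class of directed environments.
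\end{abstract}

\section{Introduction}

An MDP models an agent that makes a sequence of decisions. It consists of states $S$, actions $A$, rewards $R$, a transition law and a discount factor $0<\gamma<1$. The optimal value $V^*(s)$ is the largest expected discounted reward obtainable from the state $s$. A table of these values tells the agent how to act. It does not say which rewards are responsible for an action, and it may be far too large to store.

Bertram and Wei \cite{explain} addressed both difficulties for deterministic MDPs with a few positive reward sources. Building on the algorithms \texttt{Exact} \cite{exact} and \texttt{Memoryless} \cite{memoryless}, they describe the value function by peaks placed at the sources. Their main theorem says that the agent is drawn to the peak that is dominant at its initial state.

That comparison of peaks overlooks rewards picked up along the way, and Section~3 shows that it can name the wrong destination. We prove a dominance theorem that accounts for these rewards. For an optimal route from any initial state, it determines:
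\begin{enumerate}
\item the cycle in which the route ends;
\item whether each source is collected never, once or forever, and in what order;
\item the exact contribution of each source to the value.
\end{enumerate}
With $k$ sources, the costs are as follows (Theorem~\ref{thm:main}). The classes are defined in Section~3.

\begin{center}
\begin{tabular}{llll}
\toprule
Environment & Rewards & Preprocessing & Per state\\
\midrule
Reversible, $n$ states, $m$ edges & any sign & $O(m+n\log n)$ & $O(1)$\\
Directed and balanced, distances given & positive & $O(k^2)$ & $O(k)$\\
Grid of fixed dimension $d$ & any sign & $O(k\log^d k)$ & $O(\log^d k)$\\
Grid of arbitrary dimension $d$ & any sign & $O(k^2d^6\log k)$ & $O(kd^4\log k)$\\
\bottomrule
\end{tabular}
\end{center}

The algorithms are deterministic and exact. No bound depends on $\gamma$, and the last three do not depend on the number of states. We count arithmetic operations and comparisons and, as in \cite{memoryless}, charge one operation for a power $\gamma^t$. We do not improve the known running times for unrestricted directed environments.

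\section{Related Work}

The closest work is \cite{explain,exact,memoryless}. \texttt{Memoryless} takes $O(k^3|A|^2)$ time when distances are available, and $O(k)$ time to evaluate a state. Negative rewards were left for future work in \cite{exact}. The later FastMDP method handles them by an approximation \cite{pursuit}. Adding a constant to all rewards does not help, since every state then becomes a source.

For deterministic MDPs with $n$ states and $m$ actions, the best strongly polynomial bound we know is the $O(mn)$ of Madani, Thorup and Zwick \cite{mtz}. If the discount varies with the action, as it effectively does when moves can fail, the expected bounds are $\widetilde O(mn+n^3)$ by Cohen and Megiddo \cite{cm} and $\widetilde O(mn+n^{3/2}m^{3/4})$ by Karczmarz \cite{karczmarz}. Recent exact solvers for general MDPs have bounds that depend on $\gamma$ \cite{gst}.

Andrews and Vladimirsky \cite{av} solve discounted problems by a version of Dijkstra's algorithm \cite{dijkstra}. They assume that the agent can wait at every state, and that entering a state costs at least as much as waiting there. The value is then monotone along optimal routes. Our procedure follows their pattern of starting each label at the value of staying. The new ingredient is the order in which labels are settled, because without waiting the value is not monotone.

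Several other ideas are borrowed. Reducing an MDP to selected states joined by multi-step actions is standard \cite{options}. For deterministic reversible MDPs, our height is a multiple of the value after a potential-based shaping \cite{shaping}. The proof that it rises resembles the argument behind Bor\r{u}vka's spanning tree algorithm, in which each vertex selects its best edge. The network of Lemma~\ref{lem:network} adapts the constructions of Clarkson, Kapoor and Vaidya \cite{ckv} and Gudmundsson et al.\ \cite{gkks}. Explaining a value by the returns of separate sources is known as reward decomposition \cite{decomp}.

We know of no earlier near-linear strongly polynomial algorithm for the reversible class, nor of an exact algorithm for grid worlds that is near-linear in the number of sources.

\section{Review of Key Concepts}

Call an MDP \emph{positive} if it is deterministic and strongly connected, and its reward $R(s)$ is positive on a nonempty set $K$ of \emph{sources} and zero elsewhere. This is the setting of \cite{explain}. Write $\delta(s,s')$ for the distance from $s$ to $s'$, and $\phi(g)$ for the length of a shortest cycle through $g$. The \emph{baseline peak} of a source $g$ has value
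\[
\gamma^{\delta(s,g)}\,\frac{R(g)}{1-\gamma^{\phi(g)}}
\]
at $s$. A \emph{combined peak} is the sum of the baseline peaks of two sources on one minimum cycle. A \emph{delta peak} belongs to a source collected once on the way to another peak.

In \cite{explain}, the dominant peak at $s$ is found by comparing the baseline and combined peaks at $s$. Theorem~3 there asserts that the agent reaches the largest. Theorem~4 there asserts that it also collects every delta peak whose value at $s$ is larger still.

Both assertions can fail. Take a corridor in which the agent must move left or right, with $\gamma=1/2$:
\[
\begin{array}{c|rrrrrrr}
s&-2&-1&0&1&2&3&4\\ \hline
R(s)&24&0&0&0&20&0&48\\
V^*(s)&32&16&9&18&36&32&64\\
3V^*(s)-2R(s)&48&48&27&54&68&96&96
\end{array}
\]
The row for $V^*$ satisfies the Bellman equation. There are no combined peaks, and the baseline peaks at $-2,2,4$ have values $8,\,20/3,\,4$ at state $0$. So the peak at $-2$ is dominant, yet the agent moves right and never reaches it. Admitting delta peaks to the comparison would name state $2$, which is not the destination either.

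Now extend the corridor to $-4$, and put $R(-4)=36$ and $R(-2)=20$. Then $V^*(-4)=48$, $V^*(-3)=24$, and the other values are unchanged. At state $0$ the delta peak at $-2$ has value $8$, while every baseline peak has value at most $20/3$. That delta peak is not collected.

The example also shows that the agent does not climb $V^*$, which falls between states $2$ and $3$. It does climb the last row of the table. We prove this in two classes of MDPs, each containing the grid worlds of \cite{explain,exact,memoryless}.

\begin{definition}
A \emph{reversible MDP} is given by a finite undirected graph on $S$, with loops allowed and no isolated state. At $s$ the agent receives $R(s)\in\mathbb R$ and selects an edge $ss'$. With probability $p(s)\in(0,1]$ it crosses the edge and receives $W(ss')\in\mathbb R$, which is the same in both directions. Otherwise it stays at $s$. A state is \emph{free} if $R(s)=0$ and $p(s)=1$. The other states form the set $K$ of sources.
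\end{definition}

Collecting the terms in $V^*(s)$ turns the Bellman equation into
\begin{equation}\label{eq:rev}
V^*(s)=\rho(s)+\beta(s)\max_{s'\sim s}\bigl[w(ss')+V^*(s')\bigr],
\end{equation}
where
\[
\rho(s)=\frac{R(s)}{1-\gamma+\gamma p(s)},\qquad
\beta(s)=\frac{\gamma p(s)}{1-\gamma+\gamma p(s)}\in(0,1),\qquad
w=\frac W\gamma .
\]
A \emph{route} is an infinite walk, which the agent follows by repeating each move until it succeeds. Failed attempts do not count as new visits. A route is optimal exactly when each move attains the maximum in \eqref{eq:rev}.

\begin{definition}
A positive MDP is \emph{balanced} if all distinct sources $g,g'$ satisfy
\[
\delta(g,g')\ \ge\ \min\Bigl\{\delta(g',g),\ \tfrac12\bigl(\phi(g)+\phi(g')\bigr)\Bigr\}.
\]
\end{definition}

This holds if distances between sources are symmetric. It also holds in any strongly connected directed environment where the agent can wait at the sources, or where the sources are at least $\max_g\phi(g)$ apart.

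In a positive MDP, a \emph{leg} from a source $g$ to a source $g'$ is a shortest walk of positive length. Its discount is $a(g,g')=\gamma^{\delta(g,g')}$ for $g\ne g'$, and $a(g,g)=\gamma^{\phi(g)}$. The usual reduction to the sources reads
\begin{equation}\label{eq:pos}
V^*(s)=\max_{g\in K}\gamma^{\delta(s,g)}V^*(g),\qquad
V^*(g)=R(g)+\max_{g'\in K}a(g,g')V^*(g').
\end{equation}
For ``$\ge$'', follow a shortest walk and then act optimally. For ``$\le$'', note that $V^*>0$, so an optimal route always meets a next source, and cannot reach it sooner than a shortest walk does. A leg attaining the maximum has no source in its interior, since following it would otherwise earn more than $V^*(g)$.

\section{Methodology}

We treat both classes together. In a reversible MDP, a \emph{site} is any state and a \emph{step} is a move. In a balanced MDP, a site is a source and a step is a leg. A step $u\to v$ carries a map $f_{uv}$, and a site $u$ carries a function $h_u$:
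\[
\begin{array}{l|ll}
&f_{uv}(x)&h_u(x)\\ \hline
\text{reversible}&\rho(u)+\beta(u)\,(w(uv)+x)&x+(x-\rho(u))/\beta(u)\\
\text{balanced}&R(u)+a(u,v)\,x&x\,(x-R(u))
\end{array}
\]
Each $f_{uv}$ is affine with slope in $(0,1)$, and $V^*(u)=\max_v f_{uv}(V^*(v))$. A step attaining this maximum is \emph{optimal}.

From now on a \emph{peak} is a pair of sites $u,v$, possibly equal, joined by steps in both directions. Its value $C(u,v)$ at $u$ is the fixed point of $f_{uv}\circ f_{vu}$. Since $f_{uv}(f_{vu}(V^*(u)))\le V^*(u)$, we have
\begin{equation}\label{eq:peak}
C(u,v)\le V^*(u),\quad\text{with equality exactly when $u\to v$ and $v\to u$ are both optimal.}
\end{equation}
Put $B(u)=\max_v C(u,v)$. This can be computed from the steps at $u$ and their reverses. The function $h_u$ is strictly increasing for $x\ge B(u)$; in the balanced case this uses $B(u)\ge R(u)$.

\subsection{Dominance}

We begin by identifying the hill that the agent climbs. The \emph{height} of a site is $H(u)=h_u(V^*(u))$. For the corridor, viewed as a reversible MDP, it is $3V^*-2R$.

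\begin{theorem}\label{thm:climb}
In a reversible or balanced MDP, every optimal step $u\to v$ satisfies $H(u)\le H(v)$. If equality holds, then $V^*(u)=B(u)$.
\end{theorem}

\begin{proof}
In the reversible case, \eqref{eq:rev} gives
\[
H(u)=\max_{z\sim u}\bigl[V^*(u)+w(uz)+V^*(z)\bigr],
\]
and the maximizers are the optimal steps. The bracket is symmetric in $u$ and $z$. Hence
\[
H(u)=V^*(u)+w(uv)+V^*(v)\le H(v).
\]
Equality means that $v\to u$ is optimal too, and then \eqref{eq:peak} applies.

In the balanced case, put $\sigma(u,z)=a(u,z)V^*(u)V^*(z)>0$. By \eqref{eq:pos}, $H(u)=\max_z\sigma(u,z)$, and again the maximizers are the optimal steps. Balance leaves two cases.
\begin{enumerate}
\item $a(u,v)\le a(v,u)$, which includes $u=v$. Then $H(u)=\sigma(u,v)\le\sigma(v,u)\le H(v)$. Equality makes $v\to u$ optimal, and \eqref{eq:peak} applies.
\item $a(u,v)^2\le a(u,u)\,a(v,v)$. Then
\[
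H(u)^2=\sigma(u,v)^2\le\sigma(u,u)\,\sigma(v,v)\le H(u)H(v),
\]
so $H(u)\le H(v)$. Equality forces $\sigma(u,u)=H(u)$. Thus $u\to u$ is optimal and $V^*(u)=C(u,u)$.\qedhere
\end{enumerate}
\end{proof}

So the height rises strictly until the agent reaches a site at which circling a peak is optimal.

Balance is exactly what this height requires. Suppose that the pair $g,g'$ violates it. Write $a=a(g,g')$, $a'=a(g',g)$, $b=a(g,g)$ and $b'=a(g',g')$. Then $a>a'$ and $a^2>bb'$, so some $t$ satisfies $\max\{a',b/a\}<t<\min\{1/a,a/b'\}$. Keep only these two sources, with the positive rewards $R(g)=1-at$ and $R(g')=t-\max\{a',b't\}$. The unique solution of \eqref{eq:pos} has $V^*(g)=1$ and $V^*(g')=t$. The step $g\to g'$ is optimal, but $H(g')=t\max\{a',b't\}<at=H(g)$.

We next use the height to find the destination. To avoid examining every state, we work with a set $U$ of sites and a list of links between them. A \emph{link} $u\to v$ is a nonempty finite sequence of steps from $u$ to $v$ with no source among its intermediate sites. Its map $f$ is the composition of the maps of its steps. We always have $f(V^*(v))\le V^*(u)$. Equality holds exactly when all the steps are optimal, and the link is then \emph{tight}.

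The procedure \texttt{Settle} is as follows.
\begin{enumerate}
\item Give each $u\in U$ the label $x_u=B(u)$, and record a peak attaining it. All sites start unsettled and without a pointer.
\item Settle an unsettled site $v$ for which $h_v(x_v)$ is largest.
\item For each link $u\to v$ with $u$ unsettled and $f(x_v)>x_u$, set $x_u=f(x_v)$ and make this link the pointer of $u$. Return to 2 while unsettled sites remain.
\end{enumerate}
Given the initial labels and $M$ links, this takes $O(M+|U|\log|U|)$ time with a Fibonacci heap \cite{ft}. Pointers lead to sites settled earlier, so they form a forest.

\begin{definition}
The \emph{dominant peak} of $u\in U$ is the peak recorded at the root of its tree. The \emph{route of $u$} follows the pointers to the root and then circles this peak forever. The site $u$ is \emph{anchored} if a possibly empty chain of tight links in the list leads from $u$ to a site $v$ with $V^*(v)=B(v)$.
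\end{definition}

\begin{theorem}\label{thm:dom}
After \texttt{Settle} is run on a reversible or balanced MDP, the following hold.
\begin{enumerate}
\item[(i)] Every anchored site $u$ has $x_u=V^*(u)$.
\item[(ii)] If $x_u=V^*(u)$, then the route of $u$ is optimal. It collects the sources of the dominant peak forever. It collects exactly once each source at a non-root vertex of the forest path from $u$. It collects no other source.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:peak} and the monotonicity of the link maps, $B(u)\le x_u\le V^*(u)$ throughout.

(i) We use induction on the order of settling. Suppose that an anchored site $u$ is about to be settled, and consider its chain. Every site on the chain is anchored. We claim that some unsettled site $z$ on it has $x_z=V^*(z)$.

If no site on the chain is settled, take the last one, whose initial label was exact. Otherwise let $z$ be the predecessor of the first settled site $v$. By induction $x_v$ was exact when $v$ was settled, and the tight link $z\to v$ then made $x_z$ exact. This proves the claim.

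The choice of $u$ and Theorem~\ref{thm:climb} now give
\[
h_u(x_u)\ge h_z(x_z)=H(z)\ge H(u)=h_u(V^*(u)).
\]
Since $h_u$ is strictly increasing, $x_u=V^*(u)$.

(ii) If $u$ has the pointer $u\to v$, then
\[
V^*(u)=x_u=f(x_v)\le f(V^*(v))\le V^*(u).
\]
So the link is tight and $x_v=V^*(v)$. Repeating this, we find that the root $r$ has $B(r)=x_r=V^*(r)$. By \eqref{eq:peak}, both steps of its peak are optimal, and both sites of the peak satisfy $V^*=B$. Every step of the route is therefore optimal.

A site with a pointer has $V^*\ge x>B$, so it is not on the peak. The forest path repeats no site. Finally, no source occurs inside a tight link or an optimal step. These facts give the stated numbers of visits.
\end{proof}

The trees of the forest take the place of the regions of dominance in \cite{explain}. We now extend them to the whole state space.

\subsection{Identifying Collected Rewards}

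A \emph{grid world} is a reversible MDP on $\prod_{i=1}^d\{1,\dots,n_i\}$ in which cells at $\ell_1$ distance one are adjacent and $W=0$. It is given by its side lengths and its list of sources, whose rewards and success probabilities are arbitrary. We assume $k=|K|\ge2$ when writing bounds.

A \emph{query} at a state $s$ returns $V^*(s)$ and the final peak of an optimal route from $s$. After the query, we require constant time to decide whether that route collects a given source never, once or forever. We also require constant time per source to list the collected sources in order. If several routes are optimal, all answers at $s$ refer to the same one.

\begin{theorem}\label{thm:main}
Queries can be answered at every state within the following bounds.
\begin{enumerate}
\item[(a)] In a reversible MDP with $n$ states and $m$ edges: $O(m+n\log n)$ preprocessing, which also yields an optimal policy, and $O(1)$ per query.
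\item[(b)] In a balanced MDP where $\delta$ and $\phi$ can be evaluated in constant time: $O(k^2)$ preprocessing, $O(k)$ memory, and $O(k)$ per query.
\item[(c)] In a grid world of fixed dimension $d$: $O(k\log^d k)$ preprocessing and $O(\log^d k)$ per query.
\item[(d)] In a grid world of any dimension $d$: $O(k^2d^6\log k)$ preprocessing and $O(kd^4\log k)$ per query.
\end{enumerate}
\end{theorem}

In each part we find an optimal initial walk from $s$ to an \emph{entry site} $e\in U$ with $x_e=V^*(e)$, meeting no source before $e$. The only exception is a grid query answered by a route that meets no source at all. Theorem~\ref{thm:dom}(ii) describes the rest of the route. One traversal of the forest stores each site's root, its nearest ancestor that is a source, and its preorder and postorder numbers. These give the required listing and ancestor tests.

\begin{proof}[Proof of (a) and (b)]
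Let $U$ consist of all sites, and let the links be all steps. By Theorem~\ref{thm:climb} and finiteness, every site is anchored.

In (a), computing $B$ takes $O(m)$ time, and the entry site is $s$ itself. The first moves of the routes give an optimal action at every state.

In (b), computing $B$ takes $O(k^2)$ time. We generate links when they are needed and scan an array in place of the heap. By \eqref{eq:pos}, we may take for $e$ a source maximizing $\gamma^{\delta(s,e)}x_e$. A shortest walk to $e$ meets no earlier source, since it would otherwise earn more than $V^*(s)$.
\end{proof}

The quadratic bound is optimal for deterministic algorithms that find the dominant peaks of all sources from the distances between sources. To see this, let $k$ be even and $\gamma=1/2$, and join each pair of sources by its own undirected path of length $3$. Give half of them reward $1$ and the rest reward $3/2$. By \eqref{eq:pos} their values are $4/3$ and $2$, and each strictly prefers its own minimum cycle. Now shorten one path between the two halves to length $2$. No other distance between sources changes, but the poorer endpoint now leaves for the richer one, because $1+2/4>4/3$. So all $k^2/4$ distances between the halves must be read.

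In a grid world, geometry lets us go below this bound. Penalties add a difficulty, because the agent may have to walk around them. Write $\|\cdot\|$ for the $\ell_1$ norm, and let $N$ be the set of free cells within distance $2$ of a source, so that $|N|=O(kd^2)$. A walk is \emph{free} if all its cells are free. A pair of cells is \emph{clear} if the smallest axis-parallel box containing both has no source. The first lemma shows that detours need only the cells of $N$.

\begin{lemma}\label{lem:reroute}
If $y$ and $z$ are joined by a free walk of length $L$, then there are cells $y=y^0,y^1,\dots,y^j=z$ such that $y^1,\dots,y^{j-1}\in N$, consecutive pairs are clear, and $\sum_i\|y^i-y^{i-1}\|\le L$.
\end{lemma}

\begin{proof}
We use induction on the length of a shortest free walk from $y$ to $z$. If some shortest free walk has an interior cell in $N$, split it there and apply induction to both parts. Suppose that none does.

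Take a shortest free walk and exchange two consecutive moves along different axes. This replaces one interior cell $c$ by a grid cell at distance $2$ from $c$. The new cell is free because $c\notin N$. Hence the set of shortest free walks is closed under such exchanges.

If such a walk used both directions of one axis, it would contain two opposite moves with no move along that axis between them. Exchanges would bring them together, and cancelling them would give a shorter free walk. So the walk is monotone in each coordinate and has length $\|y-z\|\le L$. Exchanges produce every ordering of its moves, and the resulting walks cover the box of $y$ and $z$. Thus $(y,z)$ is clear.
\end{proof}

The second lemma connects all clear pairs with few links.

\begin{lemma}\label{lem:network}
Fix $d$. In $O(k\log^d k)$ time one can build an undirected network on a set $Z\supseteq N$ of free cells. It has $O(k\log^{d-1}k)$ vertices and edges, each edge is a free walk, and the following hold.
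\begin{enumerate}
\item[(i)] Every clear pair $y,z\in N$ is joined by a network path of total length $\|y-z\|$.
\item[(ii)] Given a free cell $s$, one can list in $O(\log^d k)$ time a set of \emph{portals} $v\in Z$, each with a free walk from $s$ of known length $\ell(v)$. For every $z\in N$ with $(s,z)$ clear, one of these walks extends along the network to a walk from $s$ to $z$ of length $\|s-z\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{direct walk} from $y$ to $z$ corrects coordinates $1,\dots,d$ in turn. For each axis, sort the sources lexicographically with that coordinate last. Whether a direct walk is free can then be tested by $d$ binary searches.

For each $i<d$, build a balanced binary search tree whose keys are the $i$th coordinates of the cells of $N$. For an integer $t$, let $A_i(t)$ be the set of $O(\log k)$ keys met in a search for $t$. If $t'$ is a key, then $A_i(t)\cap A_i(t')$ contains a key between $t$ and $t'$, inclusive. Indeed, the last common key of the two searches either equals one of $t,t'$ or separates them.

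Define the projections of a cell $y$ by
\[
P(y)=A_1(y_1)\times\dots\times A_{d-1}(y_{d-1})\times\{y_d\}.
\]
Let $Z$ consist of the free cells of $\bigcup_{y\in N}P(y)$. It contains $N$, since $y\in P(y)$ for $y\in N$. Join each $y\in N$ to the other cells of $P(y)\cap Z$. Also join consecutive cells of $Z$ on each line parallel to axis $d$. Keep an edge only if its direct walk is free. There are $O(k\log^{d-1}k)$ vertices and edges, and sorting and testing cost $O(\log k)$ for each.

Let $(y,z)$ be clear with $z\in N$. By the property of the search trees, there is $c\in\mathbb Z^{d-1}$ such that $y'=(c,y_d)\in P(y)$ and $z'=(c,z_d)\in P(z)$ both lie in the box of $y$ and $z$. The direct walks $y\to y'\to z'\to z$ have total length $\|y-z\|$. Every direct walk between cells of this box is free. If $y\in N$, all the edges needed are therefore present, which proves (i).

For (ii), take each $s'\in P(s)$. On its line parallel to axis $d$, find by binary search the nearest cell of $Z$ at or above $s'$, and the nearest at or below. Keep such a cell $v$ as a portal if the direct walks $s\to s'\to v$ are free. Applying the previous paragraph with $y=s$, we see that one portal lies on the segment from $y'$ to $z'$. The network continues from it through $z'$ to $z$.
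\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
For (c), run \texttt{Settle} on $U=K\cup Z$. The links are the network edges and the moves between a source and its neighbors, all taken in both directions. A network edge of length $\ell$ has the map $x\mapsto\gamma^\ell x$. Each $B(u)$ takes $O(\log k)$ time to compute, so the total time is $O(k\log^d k)$.

We use the following observation twice.
\begin{quote}
$(*)$ If $V^*(y)=\gamma^LV^*(q)$ and $V^*(q)\ge0$, then every free walk from $y$ to $q$ of length $L'\le L$ consists of optimal moves.
\end{quote}
It holds because $V^*(y)\ge\gamma^{L'}V^*(q)\ge\gamma^LV^*(q)=V^*(y)$.

\emph{Every $u\in K\cup N$ is anchored.} We use induction in order of decreasing height. We may assume $V^*(u)>B(u)$. Fix an optimal route from $u$. By Theorem~\ref{thm:climb}, all its later cells are strictly higher than $u$. If its first move starts or ends at a source, that move is a tight link to a higher site of $K\cup N$, and we are done.

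Otherwise the first two cells are free. They form a peak of value $0$, so $V^*(u)>B(u)\ge0$, and the route must meet a source. Let $q\in N$ be the cell just before the first source, reached after $L\ge1$ moves. Then $V^*(u)=\gamma^LV^*(q)$ and $V^*(q)>0$. Lemmas~\ref{lem:reroute} and~\ref{lem:network}(i) give a network path from $u$ to $q$ of length at most $L$. Its links are tight by $(*)$. The site $q$ is anchored by induction, and hence so is $u$.

\emph{Queries.} If $s\in K\cup N$, which a binary search decides, take $e=s$. Otherwise $s$ and all its neighbors are free. We claim that
\begin{equation}\label{eq:query}
V^*(s)=\max\Bigl(\{0\}\cup\{\gamma^{\ell(v)}x_v: v\text{ is a portal of }s\}\Bigr).
\end{equation}
Circling between $s$ and a neighbor earns $0$, and $x_v\le V^*(v)$, so no term exceeds $V^*(s)$. If $V^*(s)>0$, an optimal route meets a source. Define $q\in N$ and $L$ as above. Lemmas~\ref{lem:reroute} and~\ref{lem:network} give a free walk of length at most $L$ that goes from $s$ to a portal $v$ and then along the network to $q$. By $(*)$ its moves are optimal. Thus $v$ is anchored and $\gamma^{\ell(v)}x_v=V^*(s)$, which proves \eqref{eq:query}.

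If the maximum in \eqref{eq:query} is $0$, we report the route that circles between $s$ and a neighbor. Otherwise any maximizing portal $e$ satisfies
\[
V^*(s)=\gamma^{\ell(e)}x_e\le\gamma^{\ell(e)}V^*(e)\le V^*(s),
\]
so it is an entry site.

For (d), take $Z=N$ and join every pair whose direct walk is free. The portals of $s$ are all cells of $N$ that it reaches by a free direct walk. The path properties in Lemma~\ref{lem:network} are then immediate, so the argument above is unchanged. One test costs $O(d^2\log k)$. Preprocessing is dominated by $O(k^2d^4)$ tests, and a query by $O(kd^2)$ tests.
\end{proof}

\subsection{Relative Contribution}

The same forest shows how much each source matters.

\begin{definition}
The \emph{contribution} $c_g(s)$ of a source $g$ is the expected discounted state reward received at $g$ along the route reported for $s$. If $V^*(s)\ne0$, its \emph{relative contribution} is $c_g(s)/V^*(s)$.
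\end{definition}

When there are no movement rewards, the contributions sum to $V^*(s)$. Penalties that the agent chooses to accept appear as negative terms.

Each contribution is available in constant time after a query. Write $\rho=R$ in the balanced case. Let $\lambda$ be the discount of the walk from $s$ to the entry site $e$. Let $D(u)$ be the product of the slopes of the pointer links from $u$ to its root, computed during the traversal of the forest. A visit to $g$ earns $\rho(g)$ times the product of the slopes of all earlier steps. So a source collected once has
\[
c_g(s)=\lambda\,\rho(g)\,D(e)/D(g).
\]
Let the dominant peak consist of the root $r$ and the site $r'$, and let $\mu,\mu'$ be the slopes of $r\to r'$ and $r'\to r$. Summing geometric series gives
\[
c_r(s)=\frac{\lambda D(e)\,\rho(r)}{1-\mu\mu'},\qquad
c_{r'}(s)=\frac{\lambda D(e)\,\mu\,\rho(r')}{1-\mu\mu'},
\]
where the two terms are added if $r=r'$. All other contributions are zero. In the corridor of Section~3, the value $9$ at state $0$ consists of $5$ from state $2$ and $4$ from state $4$.

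\section{Conclusion}

In reversible and balanced MDPs, an optimal agent climbs a height that is an explicit local function of its value. Settling sites in order of height yields the agent's destination, the rewards it collects and their contributions. In grid worlds of fixed dimension this takes time near-linear in the number of sources, penalties included.

Positive MDPs that are not balanced remain outside these bounds. There the final cycle can contain any number of sources, as a directed cycle shows. Equation~\eqref{eq:pos} still determines the route, and the algorithms of \cite{cm,karczmarz} solve it in $\widetilde O(k^3)$ expected time. Whether near-quadratic time is possible in that generality is left open.

\end{document}
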